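# The Horizon of Alignment: Sharp Compact-Domain Separations between the Yat and IMQ Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Yat kernel multiplies an inverse-multiquadric (IMQ) kernel by a squared inner product. Both kernels are universal when the bias is positive. What must an IMQ expansion pay to imitate the alignment factor? For positive-semidefinite quadratic targets in dimension $d\ge5$, Bouhsine gave a lower bound on the coefficient sum that is independent of $d$ and stays bounded as the error $\delta$ tends to zero. We determine the exact asymptotics, including the leading constant, for every polynomial, in every dimension, on every compact domain with interior. For quadratics in $d\ge3$ the cost diverges like $(\log\log\frac1\delta)^4$. For Yat expansions in $d\ge2$, a nonzero trace at infinity determines the leading cost. On high-dimensional cubes, at inverse-polynomial accuracy, quadratics have the sharp order $d^2\log^4\frac1\delta$. We also reverse the embedding of the IMQ RKHS into the Yat RKHS, up to error $\delta$ and a factor of sharp order $(\log\log\frac1\delta)^2$.

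## 1 Introduction

Two universal kernels approximate the same functions on a compact domain, so they must be compared by the resources they use. Bouhsine [1] studies the pair

$$
h(x-w)=\frac1{|x-w|^2+\varepsilon},\qquad k(w,x)=(w^\top x+b)^2\,h(x-w),\qquad b\ge0,\ \varepsilon>0,
$$

and separates the IMQ kernel $h$ from the Yat kernel $k$ in two ways that concern us.

The first separation is global. For $b>0$ the IMQ reproducing kernel Hilbert space (RKHS) is strictly contained in the Yat RKHS, because Yat sections have nonzero limits along rays [1, Proposition 1, Corollary 1].

The second concerns $q_A(x)=x^\top Ax$ on $[-R,R]^d$. Any accuracy is attainable with $\operatorname{rank}A$ Yat atoms whose coefficients are the eigenvalues of $A$. If $A\succeq0$, $d\ge5$ and $\delta<\|A\|R^2/4$, an IMQ expansion with error $\delta$ needs coefficient sum

$$
\Lambda\ge\sup_{0\le t\le1}(\|A\|R^2t-\delta)_+\,(R^2(1-t)+\varepsilon)\tag{1}
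$$

by [1, Theorem 3]. The right side never exceeds $\|A\|R^2(R^2+\varepsilon)$.

These results leave three questions. How much of the global enlargement is visible on a compact domain? Does the IMQ cost diverge as the error vanishes? Does it grow with dimension?

The first two answers are governed by one length, which we call the *horizon*:

$$
L_\delta=\frac{2\sqrt\varepsilon}{\pi}\log\log\frac1\delta .
$$

An expansion of moderate cost that has error $\delta$ on a small ball must follow its target almost to distance $L_\delta$. Conversely, matching the target slightly beyond that distance suffices to construct an approximant with error $\delta$.

**Contributions.**

1. *The embedding has a sharp approximate converse.* Approximating the Yat unit ball requires an IMQ ball of radius comparable to $L_\delta^2$ (Section 2).
2. *The budget has exact asymptotics.* Our main result replaces (1) by an asymptotic equality, without sign or dimension restrictions on polynomial targets (Section 3).
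3. *The separation grows with dimension.* The budget carries a factor $d^2$, and accurate approximation of a rank-one quadratic needs at least $d-1$ IMQ atoms (Section 4).

| Quantity | Bouhsine [1] | This paper |
|---|---|---|
| Yat ball in IMQ norm | strict global containment | $\Theta(L_\delta^2)$ on compact domains |
| Budget for $q_A$ as $\delta\to0$ | bounded lower bound, $d\ge5$ | exact asymptotics, all $d$ |
| Budget for $x_1^2$ on $[-1,1]^d$, $\varepsilon=1$, $\delta=d^{-2}$ | $\Omega(1)$ | $\Theta(d^2\log^4d)$ |
| IMQ width for $x_1^2$ as $\delta\to0$, $d\ge5$ | no lower bound | between $d-1$ and $2d+1$ |

## 2 What Distance Recovers: A Reverse Embedding

**Notation.** The set $\mathcal X\subset\mathbb R^d$ is compact with nonempty interior, and $\|\cdot\|_{\mathcal X}$ is the uniform norm on it. We write $\eta=\sqrt\varepsilon$, and $\mathbb B$ for the open unit ball. The global RKHS norms are $\|\cdot\|_{\rm IMQ}$ and $\|\cdot\|_{\rm Yat}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms.

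The IMQ radius needed to cover the Yat unit ball is

$$
E(\delta)=\sup_{\|f\|_{\rm Yat}\le1}\ \inf\{\|F\|_{\rm IMQ}:\|F-f\|_{\mathcal X}\le\delta\}.
$$

**Theorem 1 (Reverse embedding of sharp order).** *For all $d\ge1$, $b\ge0$ and $\varepsilon>0$,*

$$
\frac14\le\liminf_{\delta\to0}\frac{E(\delta)}{L_\delta^2}\le\limsup_{\delta\to0}\frac{E(\delta)}{L_\delta^2}\le C_d,
$$

*where $C_d<\infty$ depends only on $d$.*

No inequality $k\preceq Ch$ holds on $\mathbb R^d$ [1, Corollary 1]. On a compact domain, a small ridge term makes the comparison two-sided.

**Corollary 1 (Two-sided Gram comparison).** *Let $\mathbf K$ and $\mathbf H$ be the Yat and IMQ Gram matrices of any $m$ points of $\mathcal X$. For every $\delta>0$,*

$$
b^2\mathbf H\preceq\mathbf K\preceq2E(\delta)^2\,\mathbf H+2m\delta^2\,\mathbf I .
$$

The left inequality is from [1]. Any inverse-polynomial ridge thus gives a reverse inequality with factor $O((\log\log m)^4)$. The proofs are in Appendix B.

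## 3 What Alignment Costs: Exact Budget Asymptotics

Define the least coefficient budget, with unrestricted width and centers, by

$$
\Lambda_{\mathcal X}(f,\delta)=\inf\Big\{\sum_j|a_j|:\Big\|f-\sum_ja_jh(\cdot-v_j)\Big\|_{\mathcal X}\le\delta\Big\}.
$$

Its growth is described by a scale and a limiting operator:

$$
\Gamma_d(L)=\begin{cases}\eta L/\pi,&d=1,\\ L^2/(2\pi\log L),&d=2,\\ L^2,&d\ge3,\end{cases}
\qquad
T\phi=\begin{cases}\phi,&d\le2,\\ |x|^{-2}*\phi,&d\ge3.\end{cases}
$$

Set

$$
\mathcal C_d(g)=\sup\Big\{\int g\phi:\phi\in C_c^\infty(\mathbb B),\ \|T\phi\|_{L^\infty(\mathbb R^d)}\le1\Big\}.
$$

For $d\le2$ this is $\int_{\mathbb B}|g|$. For $d\ge3$ it is the least total variation of a signed measure whose $|x|^{-2}$-potential equals $g$ on $\mathbb B$.

**Theorem 2 (Exact IMQ budget).** *Suppose that one of the following holds.*

*(a) $d\ge1$, and $f$ is a nonzero polynomial of degree $n$ with leading homogeneous part $f_\infty$.*

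*(b) $d\ge2$, and $f=\sum_ja_j(w_j^\top x+b_j)^2h(x-w_j)$ is a finite Yat expansion with $A=\sum_ja_jw_jw_j^\top\ne0$. Put $n=0$ and $f_\infty(x)=x^\top Ax/|x|^2$.*

*Then $0<\mathcal C_d(f_\infty)<\infty$, and as $\delta\to0$,*

$$
\Lambda_{\mathcal X}(f,\delta)=\big(\mathcal C_d(f_\infty)+o(1)\big)\,L_\delta^{\,n}\,\Gamma_d(L_\delta).
$$

The leading term does not depend on $\mathcal X$. In case (b), $f_\infty$ is the directional trace of [1, Proposition 2]. A quantity defined at infinity therefore fixes the leading cost on an arbitrarily small ball. Appendix C contains the proof.

**Quadratic targets.** For $0\ne A\succeq0$ and $\ell=\log\log(1/\delta)$, the theorem reads

$$
\Lambda_{\mathcal X}(q_A,\delta)\sim\frac{\varepsilon^2}{\pi^4}\times
\begin{cases}\frac{16}3A\,\ell^3,&d=1,\\ 2\operatorname{tr}(A)\,\ell^4/\log\ell,&d=2,\\ 16\,\mathcal C_d(q_A)\,\ell^4,&d\ge3.\end{cases}
$$

The Yat construction of [1] has coefficient sum $\operatorname{tr}A$ at every accuracy.

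## 4 What Dimension Changes: Budget and Width on Cubes

Theorem 2 keeps the dimension fixed. A different law applies when $d$ is large compared with $\log(1/\delta)$. Let $Q=[-R,R]^d$, and for symmetric $A$ put

$$
A_0=A-\frac{\operatorname{tr}A}{d}I,\qquad N(A)=\|A_0\|_*+\frac{|\operatorname{tr}A|}{d}.
$$

Then $\|A\|\le N(A)\le3\|A\|_*$.

**Theorem 3 (Dimension dependence of the budget).** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge5$, all $R,\varepsilon>0$ and all symmetric $A\ne0$.*

*(i) If $0<\delta\le\|A\|R^2/4$, then*

$$
\Lambda_Q(q_A,\delta)\ge c\|A\|\Big(\varepsilon^2+d^2R^4\min\Big\{\log\frac{\|A\|R^2}{\delta},\sqrt d\Big\}^4\Big).
$$

*(ii) If $\varepsilon\le dR^2$ and $0<\delta\le N(A)R^2$, then*

$$
\Lambda_Q(q_A,\delta)\le C\,N(A)\,d^2R^4\log^4\frac{dN(A)R^2}{\delta}.
$$

*(iii) If $\varepsilon\le dR^2$ and $e^{-\sqrt d}\le\delta/(N(A)R^2)\le d^{-2}$, then*

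$$
c\le\frac{\Lambda_Q(q_A,\delta)}{N(A)\,d^2R^4\log^4(N(A)R^2/\delta)}\le C .
$$

Part (i) covers every parameter choice allowed in (1). Up to an absolute constant it is always at least as strong, and it gains a factor $d^2$ when $\varepsilon\le R^2$. Part (iii) is sharp simultaneously in the matrix, the dimension and the accuracy.

There is also an obstruction that large coefficients cannot remove.

**Proposition 1 (Width separation).** *Let $A$ be symmetric of rank $r$. Every IMQ expansion that approximates $q_A$ on $Q$ with error*

$$
\delta<\frac{|\operatorname{tr}A|\,R^2}{20d+128+128\varepsilon/R^2}
$$

*has at least $d-r$ atoms. If $d\ne4$, then $2d+1$ atoms attain any prescribed positive error.*

Both results are proved in Appendix D.

## 5 Conclusion and Discussion

The advantage of alignment is unbounded in both accuracy and dimension, at very different rates. In fixed dimension, IMQ expansions reproduce alignment at the price of a power of $\log\log(1/\delta)$. In high dimension, a rank-one quadratic needs one Yat atom, while accurate IMQ approximation needs width of order $d$ and budget at least of order $d^2$.

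Several gaps remain. We have not identified the leading constant in Theorem 1, and Theorem 2(b) excludes $d=1$. At fixed accuracy and rank, the bounds of Theorem 3 differ by a factor $\log^4d$. The transition from Theorem 3(iii) to Theorem 2 is also open.

---

**Appendix guide.** Appendix A gives background, related work and three shared lemmas. Appendices B, C and D prove the results of Sections 2, 3 and 4.

## A Background, Related Work, and Analytic Tools

### A.1 Notation and external results

We use $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The product $z\cdot z$ on $\mathbb C^d$ is bilinear. Fix a radial $\chi\in C_c^\infty(2\mathbb B)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B$. In Appendices A–C, constants may depend on the fixed data but not on $\delta$ or $L$.

**(F1) Fourier description** [9, Theorems 6.13, 10.12]. With $\nu=d/2-1$,

$$
\hat h(\xi)=(2\pi)^{d/2}(\eta/|\xi|)^\nu K_\nu(\eta|\xi|).
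$$

The IMQ RKHS consists of the inverse Fourier transforms of integrable $\hat F$ for which $\|F\|_{\rm IMQ}^2=(2\pi)^{-d}\int|\hat F|^2/\hat h$ is finite.

**(F2) Bessel expansions** [10]. The positive function $m(t)=t^{|\nu|}K_\nu(t)$ equals $m_1(t)+t^{2|\nu|}m_2(t)\log t$ with $m_1,m_2$ entire. Here $m_2=0$ for odd $d$, $m_1(0)>0$ for $d\ne2$, and $m_2(0)\ne0$ for $d=2$. At infinity, $t^{1/2}e^tK_\nu(t)$ has a termwise differentiable asymptotic expansion in $1/t$ with positive leading term.

**(F3) Askey's theorem** [9, Theorem 6.20]. The function $(1-|\xi|)_+^d$ is the Fourier transform of a probability density on $\mathbb R^d$.

**(F4) V. Markov's coefficient bound.** A polynomial of degree at most $n$, bounded by $1$ on $[-1,1]$, has $j$th coefficient at most $n^j$ in absolute value.

Since $h$ is bounded and Lipschitz, every mixture $h*\mu$ is a uniform limit of finite expansions with coefficient sum at most $\|\mu\|$. We therefore use finite signed measures in upper bounds.

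### A.2 Related work

**Alignment and radial kernels.** The closest work is [1], which supplies the kernel, its trace, the budget problem and the Yat construction for quadratics. Its bound (1) averages IMQ atoms over a sphere. Appendix D also averages atoms, but over a dilated discrete cube, and continues the dilation into the complex plane.

**Functions outside an analytic RKHS.** Dette and Zhigljavsky [2] prove that a broad class of stationary RKHSs, including that of the Cauchy kernel, contains no nonzero polynomials. They also describe Karvonen's argument from analyticity and decay. Smale and Zhou [3] study distances to RKHS balls of growing radius. Theorems 1 and 2 give sharp rates for obstructions of this kind.

**Analytic continuation.** Exponential loss of digits along a strip is classical, and Lemma 1 is a variant of [4, Theorem 4.1]. Platte [5] relates inverse-quadratic interpolation to analyticity in a strip. Our mollifier is a radial version of the double-exponential functions used in quadrature [6, 7].

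**Constructions.** Recovering polynomials from distant centers is a known device; see [8] for multiquadrics. The convolution estimate in Appendix B is the standard argument for $A_1$ weights [12, Chapter V].

### A.3 Propagation to the horizon

**Lemma 1 (Two-constants estimate).** *Let $g$ be holomorphic with $|g|\le1$ on $|\operatorname{Im}\zeta|<\tau$, and let $|g|\le\delta\le1$ on $[-\rho,\rho]$. There is $c=c(\rho,\tau)>0$ such that*

$$
\log|g(t)|\le-c\,e^{-\pi|t|/(2\tau)}\log(1/\delta)\qquad(t\in\mathbb R).
$$

*Proof.* Consider the Green potential

$$
V(\zeta)=-\int_{-\rho}^\rho\log\Big|\tanh\frac{\pi(\zeta-s)}{4\tau}\Big|\,ds .
$$

It is bounded, continuous, and harmonic off $[-\rho,\rho]$. It vanishes on the edges of the strip and at infinity. The maximum principle gives $\log|g|\le-\log(1/\delta)\,V/\sup V$. Since $-\log\tanh x\ge2e^{-2x}$, we have $V(t)\ge4\rho e^{-\pi(|t|+\rho)/(2\tau)}$. ∎

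**Lemma 2 (Horizon).** *Let $G_\delta$ be holomorphic on the tube $\{z\in\mathbb C^d:|\operatorname{Im}z|<\tau\}$. Suppose that, for a fixed integer $p\ge0$,*

$$
|G_\delta(z)|\le C\log(1/\delta)(1+|z|)^p,\qquad\|G_\delta\|_{\mathcal X}\le\delta .
$$

*If $0<\lambda<2\tau/\pi$, then $G_\delta\to0$ uniformly on the real balls $|x|\le\lambda\log\log(1/\delta)$.*

*Proof.* Choose a closed ball in $\mathcal X$ with center $x_0$ and radius $\rho$. For a large fixed $C'$ and every real unit vector $u$, Lemma 1 applies to

$$
g(\zeta)=\frac{G_\delta(x_0+\zeta u)}{C'\log(1/\delta)(\zeta+2i\tau)^p}.
$$

For $|t|\le|x_0|+\lambda\log\log(1/\delta)$ it gives $|g(t)|\le\exp\big(-c(\log\frac1\delta)^{1-\pi\lambda/(2\tau)}\big)$. This decays faster than every power of $\log(1/\delta)$. ∎

Two tube bounds will supply the hypothesis. For $|\operatorname{Im}z|<\tau$,

$$
|h(z-v)|\le\frac1{\varepsilon-\tau^2}\quad(\tau<\eta),\qquad|F(z)|\le C_\tau\|F\|_{\rm IMQ}\quad(\tau<\eta/2).\tag{2}
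$$

The first follows by taking the real part of the denominator. The second follows from Fourier inversion and Cauchy–Schwarz, because $\int e^{2\tau|\xi|}\hat h<\infty$.

### A.4 A matching mollifier

**Lemma 3 (Mollification and deconvolution).** *Let $0<a<\pi/(2\eta)$, and let $\psi$ be the probability density proportional to $\exp(-\cosh(a|x|))$.*

*(i) For some $\tau>\eta$, every derivative of $\hat\psi$ is $O(e^{-\tau|\xi|})$.*

*(ii) There is $\theta\in L^1(\mathbb R^d)$ such that $h*\theta$ equals $(\pi/\eta)\psi$ for $d=1$ and $T\psi$ for $d\ge2$. Its integral is $1$ for $d\ne2$ and $0$ for $d=2$.*

*(iii) Each polynomial $P$ equals $\psi*\tilde P$ for a polynomial $\tilde P$ with the same leading part.*

*(iv) Suppose $|G_L(y)|\le C(L+|y|)^p$, and $G_L=0$ for $|y|<\lambda L$. If $0<\lambda'<\lambda$, then $\|\psi*G_L\|_{\mathcal X}\le\exp(-e^{a\lambda'L})$ for large $L$.*

*Proof.* (i) Fix $\eta<\tau<\pi/(2a)$. The function $\cosh(a\sqrt{z\cdot z})$ is entire. Write $z=x+iy$ and $\sqrt{z\cdot z}=s+it$. Then $s^2-t^2=|x|^2-|y|^2$ and $s^2+t^2\le|x|^2+|y|^2$. Hence $|t|\le|y|$ and $|s|\ge|x|-|y|$. For $|y|\le\tau$,

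$$
\operatorname{Re}\cosh(a\sqrt{z\cdot z})\ge\cos(a\tau)\cosh\big(a(|x|-\tau)_+\big).
$$

We may therefore shift the Fourier integral of $x^\alpha\psi$ to $y=-\tau\xi/|\xi|$, which proves (i).

(ii) For $d\ge3$, the Fourier transform of $|x|^{-2}$ is the multiple of $|\xi|^{2-d}$ that is asymptotic to $\hat h$ at the origin. By (F1), the required identity in every dimension is $\hat\theta(\xi)=\Theta(|\xi|)$, where

$$
\Theta(t)=c\,\hat\psi(te_1)/m(\eta t).
$$

Here $\Theta(0+)=1$ for $d\ne2$, and $\Theta(0+)=0$ for $d=2$.

Let $j\ge1$ and $t\to0$. By (F2), $t^jm^{(j)}=O(t)$ if $d\ne2$. If $d=2$, then $t^jm^{(j)}=O(1)$ and $m\asymp|\log t|$. In both cases $t^j(1/m)^{(j)}=O(|\log t|^{-2})$, so $t^{d+1}\Theta^{(d+1)}(t)=O(|\log t|^{-2})$. At infinity, all derivatives of $\Theta$ decay exponentially by (i) and (F2). Thus $t^d\Theta^{(d+1)}$ is integrable, and Taylor's formula gives

$$
\Theta(|\xi|)=\frac{(-1)^{d+1}}{d!}\int_0^\infty(1-|\xi|/t)_+^d\;t^d\,\Theta^{(d+1)}(t)\,dt .
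$$

By (F3), this is the Fourier transform of an integrable function.

(iii) The operator $P\mapsto\psi*P-P$ lowers degree, so a finite Neumann series inverts convolution by $\psi$.

(iv) For $x\in\mathcal X$, the convolution involves only $|x-y|\ge\lambda L-C$. Integrate the bound $\psi(x-y)\le C\exp(-\frac12e^{a|x-y|})$ over that region. ∎

## B What Distance Recovers: Proofs

### B.1 Proof of Theorem 1

*Lower bound.* Fix $0<\lambda<\eta/\pi$ and choose $w$ with $|w|=\lambda\log\log(1/\delta)$. The function $f=k(w,\cdot)/\sqrt{k(w,w)}$ has unit Yat norm, and $f(w)=(|w|^2+b)/\eta$. Fix $\pi\lambda/2<\tau<\eta/2$. By (2), $|f(z)|\le C(1+|z|)^2$ on the tube of half-width $\tau$.

Suppose $\|F-f\|_{\mathcal X}\le\delta$. We may assume $\|F\|_{\rm IMQ}\le\log(1/\delta)$, since otherwise the desired bound holds. Lemma 2 gives $F(w)=f(w)+o(1)$. The reproducing property gives $|F(w)|\le\|F\|_{\rm IMQ}/\eta$. Hence $\|F\|_{\rm IMQ}\ge|w|^2-o(1)$. Let $\lambda\uparrow\eta/\pi$.

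*A weight inequality.* Dilation by $\eta$ gives $E_{\varepsilon,b,\mathcal X}(\delta)=\varepsilon E_{1,b/\varepsilon,\mathcal X/\eta}(\delta/\eta)$, so we take $\varepsilon=1$ for the upper bound. By (F1) and (F2), $\hat h\asymp e^{-|\xi|}\omega$, where

$$
\omega(\xi)=\begin{cases}1,&d=1,\\ \log(1+|\xi|^{-1/2}),&d=2,\\ |\xi|^{2-d}+|\xi|^{(1-d)/2},&d\ge3.\end{cases}
$$

Put $W_L(\xi)=L^d(1+L|\xi|)^{-d-1}$, whose integral is independent of $L$. For $0\le s<d$ we have $W_L*|\cdot|^{-s}\le C|\xi|^{-s}$. To see this, split the integral over $\zeta$ at $|\xi-\zeta|=|\xi|/2$, and use $W_L(\zeta)\le|\zeta|^{-d}\le2^d|\xi|^{-d}$ on the inner part. With Jensen's inequality when $d=2$, it follows that $W_L*\omega\le C_d\,\omega$.

For $u\ge0$, Cauchy–Schwarz gives $(W_L*u)^2\le(W_L*\omega)\,(W_L*(u^2/\omega))$. Therefore

$$
\int(W_L*u)^2/\omega\le C_d\int u^2/\omega .\tag{3}
$$

*Truncating the alignment features.* Let $P_i$ be the coordinates of $(x\otimes x,\sqrt{2b}\,x,b)$, so that $k(w,x)=\sum_iP_i(w)P_i(x)h(x-w)$. By the feature-map description of an RKHS [11, Theorem 4.21], every $f$ in the Yat unit ball has the form $\sum_iP_ig_i$ with $\sum_i\|g_i\|_{\rm IMQ}^2\le1$. In particular, $|g_i|\le1$.

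Take $a=1$ in Lemma 3 and set $\Psi_i=\psi*(\tilde P_i\,\chi(\cdot/L))$. For large $L$, the functions $L^{-2}\tilde P_i(L\cdot)\chi$ have $C^{d+1}$ norm at most $C_d$. Lemma 3(i) then gives $|\hat\Psi_i|\le C_dL^2W_Le^{-|\xi|/2}$, and so

$$
e^{|\xi|/2}\,|\widehat{\Psi_ig_i}|\le C_dL^2\;W_L*\big(e^{|\cdot|/2}|\hat g_i|\big).
$$

By (3), $F=\sum_i\Psi_ig_i$ has $\|F\|_{\rm IMQ}\le C_dL^2$. Lemma 3(iv) gives $\|F-f\|_{\mathcal X}\le C_d\exp(-e^{L/2})$, uniformly in $f$. Take $L=3\log\log(1/\delta)$. ∎

### B.2 Proof of Corollary 1

Let $\|f\|_{\rm Yat}\le1$ and $c\in\mathbb R^m$. Approximating $f$ as in the definition of $E$ gives

$$
\Big|\sum_ic_if(x_i)\Big|\le E(\delta)\sqrt{c^\top\mathbf Hc}+\delta\sqrt m\,|c| .
$$

The supremum of the left side over $f$ is $\sqrt{c^\top\mathbf Kc}$. Squaring proves the upper inequality. The lower one holds because $k-b^2h$ is a sum of products of positive-semidefinite kernels. ∎

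## C What Alignment Costs: Proof of Theorem 2

### C.1 The rescaled problem

Define

$$
T_Lu(x)=\Gamma_d(L)\int h(L(x-y))\,u(y)\,dy .
$$

For $\phi\in C_c^\infty$, we have $T_L\phi\to T\phi$ uniformly on $\mathbb R^d$. For $d=1$, the kernel of $T_L$ is the Poisson kernel of width $\eta/L$. For $d\ge3$, it converges to $|x|^{-2}$ in $L^1(\mathbb B)$ and uniformly outside $\mathbb B$. For $d=2$, direct integration gives

$$
T_Lu-u=\frac{J_Lu}{2\pi\log L},\tag{4}
$$

where

$$
J_Lu(x)=\int\frac{u(x-y)-u(x)\mathbf 1_{|y|<1}}{|y|^2+\varepsilon/L^2}\,dy+\pi\log(\varepsilon^{-1}+L^{-2})\,u(x),
$$

and $J_L\phi$ is uniformly bounded.

*A right inverse.* Let $\mathcal W$ be the Sobolev space $W^{d-1,1}(2\mathbb B)$. Put $\mathcal Rg=\chi g$ for $d\le2$, and $\mathcal Rg=c_d(-\Delta)^{(d-2)/2}(\chi g)$ for $d\ge3$. Choose $c_d$ so that $T\mathcal Rg=\chi g$ for smooth $g$.

The map $\mathcal R:\mathcal W\to L^1(\mathbb R^d)$ is bounded. This is immediate unless $d\ge3$ is odd. In that case $(-\Delta)^{(d-2)/2}$ is a differential operator of order $d-3$ followed by $(-\Delta)^{1/2}$. The latter maps $W^{2,1}$ to $L^1$ by its second-difference integral formula.

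*The extremal measure.* We have $f_\infty\in\mathcal W$: in case (b), its derivatives of order $j\le d-1$ are $O(|x|^{-j})$. For smooth $g$ and $\phi\in C_c^\infty(\mathbb B)$,

$$
\Big|\int g\phi\Big|=\Big|\int\mathcal Rg\;T\phi\Big|\le C\|g\|_{\mathcal W}\|T\phi\|_\infty .
$$

By density, $\mathcal C:=\mathcal C_d(f_\infty)$ is finite. It is positive because $f_\infty\ne0$. Since $T\phi\in C_0(\mathbb R^d)$, the Hahn–Banach and Riesz theorems give a signed measure $\mu$ with

$$
\|\mu\|=\mathcal C,\qquad\int T\phi\,d\mu=\int f_\infty\phi\quad(\phi\in C_c^\infty(\mathbb B)).\tag{5}
$$

For $d\le2$ we take $\mu=f_\infty\mathbf 1_{\mathbb B}\,dx$.

### C.2 Lower bound

Let $F=\sum_ja_jh(\cdot-v_j)$ have error at most $\delta$ and coefficient sum $\Lambda$. We may assume $\Lambda\le\log(1/\delta)$. Fix $0<\lambda<1$ and put $L=\lambda L_\delta$. By (2) and Lemma 2, with $\lambda\eta<\tau<\eta$, we have $F-f\to0$ uniformly on $L\mathbb B$. Also $L^{-n}f(L\cdot)\to f_\infty$ in $L^1(\mathbb B)$.

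For fixed $\phi\in C_c^\infty(\mathbb B)$ with $\|T\phi\|_\infty\le1$, it follows that

$$
\int f_\infty\phi+o(1)=L^{-n}\int F(Lx)\phi(x)\,dx=\frac{\sum_ja_j\,T_L\phi(v_j/L)}{L^n\Gamma_d(L)}\le\frac{(1+o(1))\Lambda}{L^n\Gamma_d(L)} .
$$

Let $\delta\to0$, take the supremum over $\phi$, and let $\lambda\uparrow1$.

### C.3 Upper bound

Fix $0<a<\pi/(2\eta)$ and $0<\gamma<1/2$. Take $\psi$ and $\theta$ from Lemma 3, and write $\psi_L=L^d\psi(L\cdot)$ and $\theta_L=L^d\theta(L\cdot)$.

*Step 1: splitting the target.* We construct a decomposition $f=\psi*\tilde f+f_1$, with $\tilde f$ smooth and $O((1+|x|)^n)$, such that

$$
\tilde f_L:=L^{-n}\tilde f(L\cdot)\to f_\infty\ \text{ in }\mathcal W,\qquad\Lambda_{\mathcal X}(f_1,\delta)=o(\Gamma_d(L_\delta)).\tag{6}
$$

In case (a), use Lemma 3(iii) and $f_1=0$.

In case (b), put $\tilde f=2f-\psi*f$. We have $|\partial^\alpha f|\le C_\alpha(1+|x|)^{-|\alpha|}$, and $f(L\cdot)\to f_\infty$ with all derivatives away from the origin. The mean value theorem and the decay of $\psi$ give

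$$
|\partial^\alpha(f-\psi*f)|\le C_\alpha(1+|x|)^{-|\alpha|-1}.
$$

So $\partial^\alpha\tilde f_L\to\partial^\alpha f_\infty$ pointwise off the origin, dominated by $C_\alpha|x|^{-|\alpha|}$. This proves the convergence in (6).

To estimate $f_1$, linearity and translation let us assume $f=Ph$ with $\deg P\le2$. Then

$$
\hat f_1=(1-\hat\psi)^2\hat f=s\,\hat h,\qquad s=(1-\hat\psi)^2\,\frac{P(i\nabla)\hat h}{\hat h}.
$$

No term supported at the origin occurs, because $\hat h\in L^1$ is differentiated at most twice and $(1-\hat\psi)^2$ vanishes to fourth order.

By (F1) and (F2), $|\partial^\alpha\hat h|\le C_\alpha|\xi|^{-|\alpha|}\hat h$ for $|\xi|\le1$. For $|\xi|\ge1$ they give $|\partial^\alpha\nabla\log\hat h|\le C_\alpha|\xi|^{-|\alpha|}$. Hence

$$
|\partial^\alpha s(\xi)|\le C_\alpha|\xi|^{-|\alpha|}\min\{|\xi|^2,1\}.
$$

By rescaling, the smooth dyadic piece of $s$ at $|\xi|\asymp2^j$ has inverse transform of $L^1$ norm $O(\min\{4^j,1\})$. Truncating $s$ by $\chi(2^{-J}\xi)$ therefore gives an IMQ mixture of variation $O(J)$. Its uniform distance from $f_1$ is at most

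$$
C\int_{|\xi|\ge2^J}\hat h\le Ce^{-\eta2^J/2}.
$$

Thus $\Lambda_{\mathcal X}(f_1,\delta)=O(L_\delta)$, which is $o(\Gamma_d(L_\delta))$ for $d\ge2$.

*Step 2: matching the target on a ball.* Let $\varphi$ be a smooth probability density supported in $\gamma\mathbb B$, and set

$$
\mu_L=\mu*\varphi+\mathcal R(\tilde f_L-f_\infty*\varphi).
$$

By (5), $T(\mu*\varphi)=f_\infty*\varphi$ on $(1-\gamma)\mathbb B$. Hence $T\mu_L=\tilde f_L$ there. The functions $T\mu_L$ are uniformly bounded on $\mathbb R^d$. By (6), $\mu_L$ converges in $L^1$ to a function $\mu_\infty$ with

$$
\|\mu_\infty\|_1\le\mathcal C+C\|f_\infty-f_\infty*\varphi\|_{\mathcal W}.\tag{7}
$$

The last term tends to zero with $\gamma$.

*Step 3: replacing $T$ by $T_L$.* We find $\sigma_L\to\mu_\infty$ in $L^1$ and uniformly bounded functions $g_L$ such that

$$
T_L\sigma_L=\psi_L*g_L,\qquad g_L=\tilde f_L\ \text{ on }(1-\gamma)\mathbb B .\tag{8}
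$$

We use the approximate-identity fact that $u_L\to u$ in $L^1$ implies $\theta_L*u_L\to(\int\theta)\,u$ in $L^1$.

If $d\ne2$, Lemma 3(ii) says $T_L\theta_L=T\psi_L$ and $\int\theta=1$. Take $\sigma_L=\theta_L*\mu_L$ and $g_L=T\mu_L$.

If $d=2$, it says $T_L\theta_L=\psi_L/(2\pi\log L)$ and $\int\theta=0$. Take

$$
\sigma_L=\psi_L*\mu_L-\theta_L*(\chi J_L\mu_L),\qquad g_L=\chi\mu_L+(1-\chi)T_L\mu_L .
$$

Then (8) follows from (4). The $\mu_L$ are uniformly bounded and supported in $2\mathbb B$, so the $g_L$ are uniformly bounded.

It remains to check convergence when $d=2$. Since $\|u(\cdot-y)-u\|_1\le|y|\|\nabla u\|_1$, the operators $\chi J_L:W^{1,1}\to L^1$ are uniformly bounded, and they converge strongly by dominated convergence. By (6), $\mu_L$ converges in $W^{1,1}$. Hence $\chi J_L\mu_L$ converges in $L^1$, and its convolution with $\theta_L$ tends to zero.

*Step 4: returning to the original scale.* The function

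$$
F(x)=L^n\,T_L\sigma_L(x/L)=L^n\Gamma_d(L)\int h(x-Ly)\,\sigma_L(y)\,dy
$$

is a mixture of variation $L^n\Gamma_d(L)\|\sigma_L\|_1$. By (8),

$$
F-\psi*\tilde f=\psi*\big(L^ng_L(\cdot/L)-\tilde f\big),
$$

and the function in parentheses vanishes on $(1-\gamma)L\mathbb B$. Choose

$$
L=\frac{\log\log(3/\delta)}{a(1-2\gamma)} .
$$

Lemma 3(iv) gives $\|F-\psi*\tilde f\|_{\mathcal X}\le\delta/3$ for small $\delta$. Allow another $\delta/3$ for $f_1$ and $\delta/3$ for discretization. Then

$$
\Lambda_{\mathcal X}(f,\delta)\le(\|\mu_\infty\|_1+o(1))\,L^n\Gamma_d(L).
$$

Let $\delta\to0$, then $\gamma\downarrow0$ and $a\uparrow\pi/(2\eta)$. By (7), the result matches the lower bound. ∎

## D What Dimension Changes: Proofs

Constants in this appendix are absolute. Dilation replaces $(R,\varepsilon,\delta,\Lambda)$ by $(1,\varepsilon/R^2,\delta/R^2,\Lambda/R^4)$, so we assume $R=1$.

### D.1 A lower bound for each test matrix

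**Lemma 4 (Averaged second differences).** *Let $d\ge5$, and let $S$ be symmetric with $\|S\|\le1$ and $|\operatorname{tr}S|\le1$. Suppose that $\alpha:=\operatorname{tr}(AS)>0$ and $\beta:=\|S\|_*\delta/\alpha\le1/4$. Then*

$$
\Lambda_Q(q_A,\delta)\ge c\alpha(\varepsilon^2+d^2\ell^4),\qquad\ell=\min\{\log(1/\beta),\sqrt d\}.
$$

*Proof.* Let $F=\sum_ia_ih(\cdot-v_i)$ have error at most $\delta$ and coefficient sum $\Lambda$.

*Step 1: second differences.* Diagonalize $S=\sum_js_je_je_j^\top$ in an orthonormal basis. Put $\kappa=3/4$ and

$$
\mathcal Df(x)=\sum_js_j\big[f(x+\kappa e_j)+f(x-\kappa e_j)-2f(x)\big].
$$

Then $\mathcal Dq_A=9\alpha/8$, so

$$
|\mathcal DF-9\alpha/8|\le4\alpha\beta\le\alpha\quad\text{on }[-\tfrac14,\tfrac14]^d.\tag{9}
$$

Write $D=y\cdot y+\varepsilon$, $D'=D+\kappa^2$ and $D_{j\pm}=D'\pm2\kappa\,e_j\cdot y$. Direct calculation gives

$$
\mathcal Dh(y)=-\frac{2\kappa^2\operatorname{tr}S}{DD'}+\sum_j\frac{8\kappa^2s_j\,(e_j\cdot y)^2}{D'D_{j+}D_{j-}} .\tag{10}
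$$

For real $y$ this is at most $10/\varepsilon^2$ in absolute value. Thus (9) yields $\Lambda\ge\alpha\varepsilon^2/80$. It remains to prove $\Lambda\ge c\alpha d^2\ell^4$.

Let $U$ be uniform on $\frac18\mathbb B$. For real $y$, rearrangement gives $\mathbb E\,h(U-y)^2\le\mathbb E|U|^{-4}=8^4d/(d-4)$. Hence

$$
\big(\mathbb E|\mathcal Dh(U-y)|^2\big)^{1/2}\le Cd .\tag{11}
$$

Together with (9), this gives $\Lambda\ge c\alpha/d$, which proves the claim for bounded $d$. We now assume that $d$ exceeds a large absolute constant.

*Step 2: complex dilation.* Let $4\le M\le\sqrt d$ and $\Omega=\{z\in\mathbb C:|z-M|<M-1\}$. For $z=|z|e^{i\vartheta}\in\Omega$ we have $1<|z|<2M$ and

$$
\cos\vartheta>\frac{|z|^2+2M-1}{2M|z|}\ge\max\Big\{\frac{|z|}{2M},\frac1{\sqrt M}\Big\}.\tag{12}
$$

Let $Z$ be uniform on $\{\pm1/32\}^d$ and independent of $U$. Put $\rho=|Z|=\sqrt d/32\ge1$. For a center $v$, put $v'=v-U$, and let $G_v$ be the event that

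$$
|Z\cdot p|\le\frac{\rho|p|}{2\sqrt M}\quad\text{for all }p\in\{v',\,v'\pm\kappa e_1,\dots,v'\pm\kappa e_d\}.
$$

Hoeffding's inequality gives $\mathbb P(G_v^c)\le(4d+2)e^{-d/(8M)}$.

At $y=zZ-v'$, each of $D,D',D_{j\pm}$ has the form $P=(zZ-p)\cdot(zZ-p)+t$, with $t>0$ and $p$ in this list. On $G_v$, (12) gives

$$
|P|\ge|z|\operatorname{Re}\frac Pz\ge(\rho^2|z|^2+|p|^2)\cos\vartheta-2|z||Z\cdot p|\ge\tfrac12(\rho^2|z|^2+|p|^2)\cos\vartheta .
$$

Put $H=\rho^2|z|^2+|v'|^2$. Since $|v'|^2\le2|p|^2+2$, we obtain $|P|\ge\frac16H\cos\vartheta$. Also $\sum_j|e_j\cdot y|^2\le2H$. By (10) and (12), on $G_v$ and for all $z\in\Omega$,

$$
|\mathcal Dh(zZ+U-v)|\le\frac C{H^2\cos^3\vartheta}\le\frac{C}{d^2M^4}\Big(\frac M{|z|}\Big)^7.\tag{13}
$$

*Step 3: consequences of a small budget.* Suppose that

$$
\Lambda\le c_1\alpha d^2M^4\tag{14}
$$

for a sufficiently small absolute $c_1$. By (13), the function

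$$
\Phi(z)=\frac8{9\alpha}\sum_ia_i\,\mathbb E\big[\mathbf 1_{G_{v_i}}\mathcal Dh(zZ+U-v_i)\big]
$$

is holomorphic on $\Omega$, with $|\Phi(z)|\le\frac1{20}(M/|z|)^7$.

For real $z\in[2,4]$, the point $zZ+U$ lies in $[-\frac14,\frac14]^d$. By (11), (14) and Cauchy–Schwarz, removing the indicators changes $\Phi(z)$ by at most $Cd^6e^{-\sqrt d/16}$. For large $d$ this is at most $e^{-\sqrt d/20}\le1/20$. Thus (9) gives

$$
|\Phi(z)-1|\le\beta':=\tfrac{32}9\beta+e^{-\sqrt d/20}\le\tfrac89+\tfrac1{20}\qquad(2\le z\le4).
$$

If $M=4$, this contradicts $|\Phi(4)|\le1/20$. So (14) fails for $M=4$.

*Step 4: propagation.* For general $M$, put $g(z)=2^{-8}(z/M)^7(\Phi(z)-1)$. Then $|g|\le1$ on $\Omega$, $|g|\le\beta'$ on $[2,4]$, and $|g(M)|\ge2^{-9}$. The map

$$
z\mapsto\log\frac{z-1}{2M-1-z}
$$

takes $\Omega$ onto the strip of half-width $\pi/2$ and sends $M$ to $0$. It sends $[2,4]$ to an interval of length at least $\log3$ inside $[-\log(2M),0]$. Lemma 1 yields $\log(1/\beta')\le CM$. Since $\beta'\le5e^{-\ell/20}$, assumption (14) implies $\ell\le C_2M$ for an absolute $C_2\ge1$.

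Consequently (14) fails for $M=\max\{4,\ell/(2C_2)\}$, which proves the lemma. ∎

### D.2 Proof of Theorem 3

*(i)* Let $e$ be a unit eigenvector of $A$ whose eigenvalue has modulus $\|A\|$. Apply Lemma 4 with $S=\pm ee^\top$, choosing the sign so that $\alpha=\|A\|$.

*(ii)* Put $\varrho^2=d+\varepsilon\le2d$. For a unit vector $u$ and $x\in Q$, expand near $t=0$:

$$
h(x-u/t)=\frac{t^2}{1-2t\,u^\top x+(|x|^2+\varepsilon)t^2}=\sum_{j\ge2}c_j(x)t^j.\tag{15}
$$

Here $c_2=1$ and $c_4=4(u^\top x)^2-|x|^2-\varepsilon$. The denominator factors as $(1-\zeta t)(1-\bar\zeta t)$ with $|\zeta|\le\varrho$, so $|c_j|\le(j-1)\varrho^{j-2}$. On $|t|\le1/(4\varrho)$, the tail beyond degree $n\ge4$ is therefore at most $\varrho^{-2}2^{-n}$.

By (F4) and Hahn–Banach, there is a measure on this interval, of variation at most $(4n\varrho)^j$, that extracts the $j$th coefficient of every polynomial of degree at most $n$. Apply these measures to (15) for $j=4$ and $j=2$. We obtain a mixture that approximates

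$$
c_4+\varepsilon c_2=4(u^\top x)^2-|x|^2
$$

with variation at most $Cn^4\varrho^4$ and error at most $Cn^4\varrho^22^{-n}$.

The matrix

$$
B=\frac{A_0}4-\frac{\operatorname{tr}A}{d(d-4)}I
$$

satisfies $4B-(\operatorname{tr}B)I=A$ and $\|B\|_*\le5N(A)$. Its spectral decomposition $B=\sum_i\lambda_iu_iu_i^\top$ gives

$$
q_A(x)=\sum_{i=1}^d\lambda_i\big(4(u_i^\top x)^2-|x|^2\big).\tag{16}
$$

Summing the mixtures gives variation at most $CN(A)n^4d^2$ and error at most $CN(A)n^4d\,2^{-n}$. Take $n=\lceil C'\log(dN(A)/\delta)\rceil$ with $C'$ large, and discretize.

*(iii)* The upper bound follows from (ii), because $\log d\le\frac12\log(N(A)/\delta)$. For the lower bound, put $S_1=\operatorname{sign}(A_0)$ and

$$
S=\frac13\Big(S_1-\frac{\operatorname{tr}S_1}dI+\frac{\operatorname{sign}(\operatorname{tr}A)}dI\Big).
$$

Then $\|S\|\le1$, $|\operatorname{tr}S|\le1$, $\alpha=N(A)/3$ and $\beta\le3d\delta/N(A)$. The stated range of $\delta$ is empty for $5\le d\le11$. For $d\ge12$ it gives

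$$
\beta\le\tfrac14,\qquad\log\frac1\beta\ge\frac14\log\frac{N(A)}\delta,\qquad\sqrt d\ge\log\frac{N(A)}\delta .
$$

Lemma 4 completes the proof. ∎

### D.3 Proof of Proposition 1

*Lower bound.* We may assume $\operatorname{tr}A>0$. Suppose that $F$ has error at most $\delta$ and fewer than $d-r$ atoms. Its centers and the range of $A$ span a subspace $V$ of dimension $p<d$. Choose a unit vector $e\perp V$, and for $y\in V$ and $s\ge0$ put

$$
G(y,s)=F(y+\sqrt s\,e)=\sum_j\frac{a_j}{|y-v_j|^2+s+\varepsilon}.
$$

Differentiating each term shows that $\mathcal LG=0$ for the elliptic operator

$$
\mathcal L=\Delta_y+4(s+\varepsilon)\partial_s^2+(8-2p)\partial_s .
$$

On the cylinder $\{|y|^2\le\frac12,\ 0\le s\le\frac12\}$ we have $|q_A(y)-G|\le\delta$ and $\mathcal Lq_A=2\operatorname{tr}A$.

The barrier $\Xi=2|y|^2+(4s-1)^2$ vanishes at $(0,\frac14)$ and is at least $1$ on the boundary. It satisfies $\mathcal L\Xi\le M_0:=20d+128+128\varepsilon$. Hence $q_A-G-(2\operatorname{tr}A/M_0)\,\Xi$ is a subsolution. The maximum principle, evaluated at $(0,\frac14)$, gives

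$$
-\delta\le\delta-\frac{2\operatorname{tr}A}{M_0},
$$

which contradicts the hypothesis on $\delta$.

*Upper bound.* Identity (16) holds for every $d\ne4$. By (15), uniformly on $Q$ as $t\to0$,

$$
\frac{h(x-u/t)+h(x+u/t)}{2t^4}-t^{-2}\to c_4(x).
$$

So $2d$ atoms approximate $q_A$ arbitrarily well up to an additive constant. Since $t^{-2}h(x-u/t)\to1$ uniformly on $Q$, one further atom cancels that constant to any accuracy. ∎
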